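# A Tree of Two-Product Resources Nearly Solves the High-Volume Flexible Capacity Game with Uncorrelated Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells $N$ products at a common price and can reserve a flexible resource for any subset of them. It knows only the means and variances of the demands, which are uncorrelated, and Adverse Nature chooses the distribution. We study this zero-sum game when mean demands are large, costs are monotone in the subset, and the premiums of two-product resources form a metric. We construct an explicit plan that uses dedicated capacity and at most $N-1$ two-product resources arranged in a tree. Its worst-case loss from uncertainty is within a factor $O(\sqrt{\log N})$ of the best plan over all $2^N-1$ resources, whatever the economies of scope. With equal dedicated costs the factor is $(\log N)^{1/4+o(1)}$. If, in addition, each resource serves a bounded number of products, the factor is $(\log N)^{1/6+o(1)}$, and the exponent $1/6$ is the best possible for tree-shaped plans. The guarantees come from building strategies for Adverse Nature, without evaluating the firm's objective.

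*Key words:* robust optimization, zero-sum games, moment-based ambiguity, flexible capacity, newsvendor networks

## 1. Introduction

A firm with many products must commit to capacity before it sees demand. Dedicated capacity is cheap, while flexible capacity costs more and pools risk. With $N$ products there are $2^N-1$ types of resource, and the best portfolio depends on a joint demand distribution that is rarely known. When only moments are available, the decision becomes a zero-sum game against Adverse Nature, as in Scarf (1958).

Li, Fu and Teo (henceforth LFT) showed that such games can be much easier from Adverse Nature's side. In their inventory models, the firm's first-order conditions determine the equilibrium probabilities, and the moments then determine the support. This gives closed forms for one product with many supply sources and for two symmetric products with a common component.

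With many products, that calculation is no longer available. The first-order conditions become exponentially many inequalities and leave a large polytope of probability vectors. The firm's objective is a worst-case expectation of a maximum of $2^N$ affine functions.

We show that Adverse Nature's perspective still yields a near-optimal plan. A greedy procedure organizes the products into a tree, and a Scarf-type formula sizes each edge. The same procedure supplies a strategy for Adverse Nature against which no portfolio does much better.

We measure a plan by its *loss*, the gap between the profit under deterministic demand and the worst-case expected profit. When volumes are large, every sensible plan earns nearly the same fraction of the optimal profit, so a guarantee on profit would say nothing about flexibility.

### 1.1. Literature Review

Flexible capacity investment goes back to Fine and Freund (1990) and Van Mieghem (1998), and the value of sparse flexibility to Jordan and Graves (1995). The closest structural results are due to Bassamboo, Randhawa and Van Mieghem. For a known demand distribution, they prove that symmetric systems use at most two adjacent levels of flexibility, and they characterize optimal configurations of asymmetric systems (2010). They also prove that dedicated and two-product resources, which they call tailored pairing, are asymptotically optimal in symmetric queueing systems (2012). These results restrict how cost grows with flexibility. We allow highly flexible resources to cost no more than the dearest pair they contain.

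Two-stage linear problems with known mean and covariance are NP-hard in general (Bertsimas et al. 2010). Yan et al. (2018) use conic programming to design sparse structures from moment information. Lin et al. (2024) obtain asymptotically optimal ratios of total objective values as volumes grow, which do not control the ratio of losses.

The closest approximation guarantee is that of Foussoul and Goyal (2024), who build on Govindarajan et al. (2021). For uncorrelated demands at $n$ locations with per-unit shipping costs, they give a hierarchical Scarf rule with ratio $O(\log^4 n)$. Their model has no capacity decisions on links, and it covers sequential arrivals and moderate volumes, so neither result implies the other. We know of no earlier guarantee on the loss for robust flexible capacity with general costs.

### 1.2. Our Contributions

All three results concern the high-volume model of Section 2, with a common price, uncorrelated demands, and monotone costs whose pair premiums form a metric.

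- We give a tree plan, computable in $O(N^3)$ operations, whose loss is within $O(\sqrt{\log N})$ of the value of the game (Theorem 1). Variances and dedicated costs may differ across products. The plan does not use the costs of resources that serve three or more products.
- With equal dedicated costs, the ratio is at most $(\log N)^{1/4+o(1)}$. If resources also have bounded size, it is at most $(\log N)^{1/6+o(1)}$ (Theorem 2).
- In the latter setting the exponent is exact. There are instances in which every tree-shaped plan loses a factor $(\log N)^{1/6-o(1)}$, even with optimal capacities and optimal fulfillment (Theorem 3).

Section 2 formulates the game, Section 3 constructs the plan, and Section 4 determines the exponent. Section 5 discusses the assumptions and Section 6 concludes. Proofs are in the Appendix.

## 2. The Flexible Capacity Game

### 2.1. The Firm's Perspective

Let $X=\{1,\dots,N\}$ be the set of products, each with price $1$. Resource $S\subseteq X$ can serve any product in $S$ and costs $c_S$ per unit, where $c_S=\infty$ means that it is unavailable. We write $c_i$ and $c_{ij}$ for singletons and pairs.

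**Assumption 1.** *We have $0<c_i<1$, and $c_S\le c_T$ whenever $S\subseteq T$. The premiums $d(i,j)=2c_{ij}-c_i-c_j$ form a finite metric on $X$.*

The triangle inequality reads $c_{ik}+c_j\le c_{ij}+c_{jk}$. It holds, for example, for every monotone submodular cost function.

For $y\in\{0,1\}^N$, put $y_S=\max_{i\in S}y_i$. By the max-flow min-cut theorem, the lost sales under demand $\theta$ and capacities $q$ are $\max_y\{\theta\cdot y-\sum_Sq_Sy_S\}$.

Write $\theta=\mu+\xi$, where $\xi$ has mean zero and covariance $\Sigma=\operatorname{diag}(m_1,\dots,m_N)$ with $m_i\ge0$. Write the dedicated capacities as $\mu_i+s_i$. Subtracting the worst-case expected profit from $\sum_i(1-c_i)\mu_i$ gives the loss

$$
L(s,q)=c\cdot s+\sum_{|S|\ge2}c_Sq_S+\sup_{\xi}E\max_{y\in\{0,1\}^N}\Big\{(\xi-s)\cdot y-\sum_{|S|\ge2}q_Sy_S\Big\},\tag{2.1}
$$

where $c=(c_1,\dots,c_N)$. In the *high-volume model*, the supremum is over all laws on $\mathbb R^N$ with these moments, and the firm chooses $s\in\mathbb R^N$ and $q_S\ge0$. The value of the game is $L^*=\inf L(s,q)$.

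### 2.2. Adverse Nature's Perspective

The maximizer $y$ in (2.1) is the vector of shadow prices. As in LFT, the firm's first-order conditions become moment conditions on it.

**Definition 1.** *A random vector $y\in\{0,1\}^N$ is admissible if $Ey_i=c_i$ for all $i$ and $Ey_S\le c_S$ for all $S$. We put $G(y)=\Sigma^{1/2}\operatorname{Cov}(y)\Sigma^{1/2}$.*

**Proposition 1.** *a) For each random $y\in\{0,1\}^N$ there is a finitely supported $\xi$ with mean zero, covariance $\Sigma$, and $E[\xi\cdot y]=\operatorname{tr}G(y)^{1/2}$.*

*b) If $Ey=c$, and $Ey_S\le c_S$ whenever $q_S>0$, then $L(s,q)\ge\operatorname{tr}G(y)^{1/2}$.*

*c) $L^*$ is the maximum of $\operatorname{tr}G(y)^{1/2}$ over admissible $y$.*

The trace is the classical maximal covariance formula of Olkin and Pukelsheim (1982).

**Remark 1.** The high-volume model omits the constraints $\theta\ge0$ and $\mu+s\ge0$. However, the law in part a) has finite support, and neither it nor our plans depend on $\mu$. The ratio bounds in Theorems 1–3 therefore hold with both constraints imposed, once all means exceed a threshold that depends on the costs and variances.

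## 3. The Tree Plan

### 3.1. Construction

Add a root $0$ with $d(i,0)=g_i:=\min(c_i,1-c_i)$. For a set $A\subseteq X$ of hubs, define

$$
D_A(i)=\min_{a\in A\cup\{0\}}d(i,a),\qquad R(A)=\sum_im_iD_A(i).
$$

Start from $A=X$ and repeatedly delete the hub whose removal increases $R$ the least. This is the reverse greedy algorithm for the $k$-median problem (Chrobak et al. 2006).

Let $J=\lceil\log_4(N+1)\rceil$. For $0\le k\le J$, let $A_k$ be the hub set of size $\min(4^k-1,N)$ in this run. The parent $\pi(i)$ of $i\in A_{k+1}\setminus A_k$ is a nearest element of $A_k\cup\{0\}$. Let $M_i$ be the total variance of $i$ and its descendants.

**Definition 2.** *The tree plan starts from $s=0$ and $q=0$. For each product $i$, with parent $j=\pi(i)$, put*

$$
\Delta_i^2=\begin{cases}c_i(1-c_i),&j=0,\\ d(i,j)-(c_i-c_j)^2,&j\ne0,\end{cases}\qquad t_i=\frac{\sqrt{M_i}}{2\Delta_i}.
$$

*If $j=0$, add $t_i(1-2c_i)$ to $s_i$. Otherwise buy $2t_i$ units of resource $\{i,j\}$, subtract $t_i(1+2c_i-2c_j)$ from $s_i$, and subtract $t_i(1+2c_j-2c_i)$ from $s_j$.*

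Monotonicity gives $|c_i-c_j|\le d(i,j)$. Hence $\Delta_i>0$, and every $D_A$ is 1-Lipschitz. For $N=1$ the plan is Scarf's rule.

**Proposition 2.** *The loss of the tree plan is at most $U:=\sum_i\Delta_i\sqrt{M_i}$.*

Each edge thus contributes a term of the form $\Delta\sigma$, as in LFT's single-product formula.

### 3.2. Performance Guarantee

Let $\delta_n$ be the increase in $R$ when the number of hubs falls from $n$ to $n-1$. Define

$$
h_k^2=\max\{\delta_n:4^k\le n<4^{k+1},\ n\le N\},\qquad \Phi=\sum_{k=0}^{J-1}4^kh_k.
$$

A *bump* is a 2-Lipschitz function $\phi$ on $X$ with $0\le\phi(i)\le g_i$.

**Lemma 1.** *a) $U\le11\Phi$.*

*b) For each $k<J$ there are $4^k$ bumps with disjoint supports, each satisfying $\sum_im_i\phi(i)\ge h_k^2$. Every signed sum of these bumps is 2-Lipschitz.*

When hubs are cheap to delete, the tree is cheap. When they are expensive to delete, Adverse Nature has many disjoint regions in which to create independent shortages.

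**Theorem 1.** *In the high-volume model with uncorrelated demands, under Assumption 1,*

$$
L^*\le L(\text{tree plan})\le U\le176\sqrt{\lceil\log_4(N+1)\rceil}\;L^*.
$$

We have not tried to optimize the constant.

## 4. Equal Dedicated Costs

### 4.1. A Stronger Strategy for Adverse Nature

Let $\kappa$ be the largest size of an available resource.

**Theorem 2.** *In the setting of Theorem 1, suppose that all $c_i$ are equal and $N\ge16$. Then, for an absolute constant $C$,*

$$
U\le C(\log\log N)^2\min\Big\{(\log N)^{1/4},\ \big(\log N\cdot\log(\kappa\log N)\big)^{1/6}\Big\}\,L^*.
$$

To see where $1/6$ comes from, view $y$ as a cut of the product space. At each of about $\log N$ scales, Adverse Nature displaces the cut by a fraction $\varepsilon$ of the scale. This earns a fraction $\sqrt\varepsilon$ of $\Phi$.

In Theorem 1, each scale uses a fraction $\varepsilon$ of the room in the first-order conditions. Two changes reduce this to $\varepsilon^3$. First, only the cuts passing near a randomly chosen product are displaced. Second, displacements with random signs cancel to first order. We can then take $\varepsilon\approx(\log N)^{-1/3}$.

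### 4.2. The Exponent Is Exact

A *forest plan* buys only dedicated resources and two-product resources that form a forest on $X$.

**Theorem 3.** *There is an absolute constant $C$ such that, for infinitely many $N$, some instance in the setting of Theorem 2 has $\kappa=2$ and*

$$
L(s,q)\ge\frac1C\Big(\frac{\log N}{\log\log N}\Big)^{1/6}L^*\quad\text{for every forest plan.}
$$

For equal dedicated costs and bounded $\kappa$, the worst-case price of using a tree therefore has exponent exactly $1/6$, and Definition 2 attains it. The instance is a recursively branched surface, modeled on the spaces that Lee and Sidiropoulos (2011) used to study embeddings into $L_1$.

## 5. Discussions

### 5.1. The Role of Ambiguity

Theorem 1 has no analogue for a known distribution, even with independent demands. Let $N\ge8$, $p=N^{-1/3}$, $c_i=1/2$, and $c_S=1/2+p$ for $|S|\ge2$. Let each demand be a constant plus an independent Bernoulli$(p)$ variable. The loss equals $p$ times the flexible capacity, plus half the expected sum of shortages and idle capacity.

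Covering the constants with dedicated capacity and buying $Np$ fully flexible units loses at most $\frac32N^{1/3}$. In a plan that uses only pairs, let $x_i$ be the flexible capacity available to product $i$. Its expected shortage plus idle dedicated capacity is at least $p(1-x_i)$. Since total flexible capacity is $\sum_ix_i/2$, the loss is at least $Np/2$. Pairs therefore lose a factor of at least $N^{1/3}/3$.

### 5.2. Correlated Demands

Suppose that the covariance lies between $a\Sigma$ and $b\Sigma$ in the semidefinite order, with $\Sigma$ diagonal and $a>0$. The proof of Proposition 2 bounds the loss of the tree plan for $b\Sigma$ by $\sqrt b\,U$. Proposition 1 does not use diagonality, and its trace is monotone in the covariance. Theorems 1 and 2 thus hold for this plan with an extra factor $\sqrt{b/a}$.

## 6. Concluding Remark

Adverse Nature's perspective remains effective when the first-order conditions no longer identify the equilibrium. In the game studied here, it certifies that a tree of Scarf rules competes with exponentially many resources.

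We have not determined the exponent in every case. For equal dedicated costs and unbounded $\kappa$ it lies in $[1/6,1/4]$, and for unequal dedicated costs it lies in $[1/6,1/2]$. Theorem 3 concerns forests only, so an efficient constant-factor plan with cycles remains possible.

## References

Bassamboo, A., Randhawa, R. S., and Van Mieghem, J. A. (2010). Optimal flexibility configurations in newsvendor networks: Going beyond chaining and pairing. *Management Science*, 56(8):1285–1303.

Bassamboo, A., Randhawa, R. S., and Van Mieghem, J. A. (2012). A little flexibility is all you need: On the asymptotic value of flexible capacity in parallel queuing systems. *Operations Research*, 60(6):1423–1435.

Bertsimas, D., Doan, X. V., Natarajan, K., and Teo, C.-P. (2010). Models for minimax stochastic linear optimization problems with risk aversion. *Mathematics of Operations Research*, 35(3):580–602.

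Chrobak, M., Kenyon, C., and Young, N. (2006). The reverse greedy algorithm for the metric $k$-median problem. *Information Processing Letters*, 97(2):68–72.

Fine, C. H. and Freund, R. M. (1990). Optimal investment in product-flexible manufacturing capacity. *Management Science*, 36(4):449–466.

Foussoul, A. and Goyal, V. (2024). Distributionally robust newsvendor on a metric. arXiv:2410.12134.

Govindarajan, A., Sinha, A., and Uichanco, J. (2021). Distribution-free inventory risk pooling in a multilocation newsvendor. *Management Science*, 67(4):2272–2291.

Jordan, W. C. and Graves, S. C. (1995). Principles on the benefits of manufacturing process flexibility. *Management Science*, 41(4):577–594.

Lee, J. R. and Sidiropoulos, A. (2011). Near-optimal distortion bounds for embedding doubling spaces into $L_1$. *Proceedings of STOC 2011*.

Li, Z., Fu, Q., and Teo, C.-P. A new method to solve zero-sum games under moment conditions. Working paper.

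Lin, Y., Long, D. Z., Nguyen, V. A., and Qi, J. (2024). Asymptotically optimal distributionally robust solutions through forecasting and operations decentralization. arXiv:2412.17257.

Olkin, I. and Pukelsheim, F. (1982). The distance between two random vectors with given dispersion matrices. *Linear Algebra and its Applications*, 48:257–263.

Rao, S. (1999). Small distortion and volume preserving embeddings for planar and Euclidean metrics. *Proceedings of SoCG 1999*.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 201–209.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176.

Van Mieghem, J. A. (1998). Investment strategies for flexible resources. *Management Science*, 44(8):1071–1078.

Yan, Z., Gao, S. Y., and Teo, C.-P. (2018). On the design of sparse but efficient structures in operations. *Management Science*, 64(7):3421–3445.

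## Appendix: Technical Proofs

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. Notation introduced within a proof is local to it. We assume $\Sigma\ne0$, since otherwise $U=L^*=0$.

### Part A: Proofs for Sections 2 and 3

We use the following *threshold construction*. Let $f$ be a random function on $X$ with $Ef=0$ and $|f(i)|\le g_i$. Let $\tau$ be independent of $f$ and uniform on $[0,1]$. Then

$$
y_i=\mathbf 1\{\tau\le c_i+f(i)\}\quad\text{satisfies}\quad Ey_i=c_i,\quad Ey_S=E\max_{i\in S}\big(c_i+f(i)\big).\tag{A-1}
$$

Taking $f=0$ shows that admissible vectors exist.

**Proof of Proposition 1**

a) Write $G=G(y)$. Let $P$ be the projection onto its range, let $G^{-1/2}$ be the inverse square root on that range, and let $\zeta$ be a vector of independent fair signs, independent of $y$. Then

$$
\xi=\Sigma^{1/2}\big[G^{-1/2}\Sigma^{1/2}(y-Ey)+(I-P)\zeta\big]
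$$

has the required moments, and $E[\xi\cdot y]=\operatorname{tr}(G^{-1/2}G)$.

b) Substitute this pair $(\xi,y)$ into (2.1).

c) For a positive semidefinite matrix $V$,

$$
\inf_{T\succ0}\big\{\operatorname{tr}(TV)+\tfrac14\operatorname{tr}(T^{-1}\Sigma)\big\}\le\operatorname{tr}(\Sigma^{1/2}V\Sigma^{1/2})^{1/2}.
$$

For invertible $V$ and $\Sigma$, take $T=\frac12\Sigma^{1/2}(\Sigma^{1/2}V\Sigma^{1/2})^{-1/2}\Sigma^{1/2}$. Otherwise add a vanishing multiple of $I$ to both matrices.

Admissible laws form a polytope on which $\operatorname{Cov}(y)$ is affine, and the expression in braces is convex in $T$. Sion's theorem gives

$$
\inf_{T\succ0}\Big\{\max_yE[(y-c)^\top T(y-c)]+\tfrac14\operatorname{tr}(T^{-1}\Sigma)\Big\}\le\max_y\operatorname{tr}G(y)^{1/2},
$$

where both maxima are over admissible $y$.

Fix $T$. By linear programming duality, the inner maximum equals $a+c\cdot s+\sum c_Sq_S$ for some $a$, $s$ and $q\ge0$ that satisfy

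$$
(y-c)^\top T(y-c)\le a+s\cdot y+\sum q_Sy_S\quad\text{on }\{0,1\}^N.
$$

Completing the square bounds the maximum in (2.1) by $a+\xi\cdot c+\frac14\xi^\top T^{-1}\xi$. Hence $L^*\le\max_y\operatorname{tr}G(y)^{1/2}$, and part b) gives equality. Q.E.D.

**Proof of Proposition 2**

Use the conventions $y_0=c_0=0$, $y_{\{i,0\}}=y_i$ and $c_{i0}=c_i$. For $j=\pi(i)$, put $\gamma_i=c_i-c_j$ and $z_i=y_i-y_j-\gamma_i$. Let $\Xi_i$ be the sum of $\xi$ over the subtree of $i$, so that $E\Xi_i^2=M_i$. Omitting terms with $M_i=0$,

$$
\xi\cdot(y-c)=\sum_i\Xi_iz_i\le\sum_i\Big(\frac{\Xi_i^2}{4t_i}+t_iz_i^2\Big).
$$

For binary $y$,

$$
z_i^2=2y_{\{i,j\}}-(1+2\gamma_i)y_i-(1-2\gamma_i)y_j+\gamma_i^2.
$$

The nonconstant coefficients, multiplied by $t_i$, are the capacities in Definition 2. These capacities cost $t_i(\Delta_i^2-\gamma_i^2)$. Therefore $L\le\sum_i\big(M_i/(4t_i)+t_i\Delta_i^2\big)=U$. Q.E.D.

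**Proof of Lemma 1**

a) Let $E_k=\sum_{i\in A_{k+1}\setminus A_k}M_i\,d(i,\pi(i))$. The path from a product $l$ to the root contains at most one $i\in A_{k+1}\setminus A_k$, and it reaches $i$ through edges of higher levels. Moreover, $d(i,\pi(i))\le D_{A_k}(l)+d(l,i)$. Multiplying by $m_l$ and summing gives

$$
E_k\le R(A_k)+\sum_{j>k}E_j,\qquad\text{where}\quad R(A_k)\le3\sum_{j\ge k}4^jh_j^2.
$$

Downward induction yields $E_k\le3\sum_{j\ge k}2^{j-k}4^jh_j^2$. Since $\Delta_i^2\le d(i,\pi(i))$, the Cauchy–Schwarz inequality gives

$$
U\le\sum_k\sqrt{3\cdot4^kE_k}\le3\sum_j4^jh_j\sum_{k\le j}2^{-(j-k)/2}\le11\Phi.
$$

b) Let $A$ be the hub set just before a deletion that attains $h_k^2$, so that $|A|\ge4^k$. For $a\in A$, put $\phi_a=D_{A\setminus\{a\}}-D_A$. This is a bump, and the greedy rule gives $\sum_im_i\phi_a(i)\ge h_k^2$. It is positive only where $a$ is the unique nearest element of $A\cup\{0\}$, so the supports are disjoint.

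If $\phi_a(i)>0$ and $\phi_b(j)>0$ with $a\ne b$, then

$$
\phi_a(i)+\phi_b(j)\le d(i,b)-d(i,a)+d(j,a)-d(j,b)\le2d(i,j).
$$

Every other pair of points involves at most one bump. Hence signed sums are 2-Lipschitz. Q.E.D.

The next lemma is a form of Stechkin's inequality from approximation theory.

**Lemma 2.** *Let $x_1\ge x_2\ge\dots\ge0$ be summable and let $p\in\{3/2,2\}$. Then*

$$
\sum_{k\ge0}4^k\Big(4^{-k}\sum_{j>4^k/2}x_j^p\Big)^{1/p}\le4\sum_jx_j.
$$

*Proof.* The left side is subadditive and homogeneous, and the right side is linear. It therefore suffices to check the sequence of $n$ ones followed by zeros. For that sequence the left side is at most $n^{1/p}\sum_{4^k<2n}4^{k(1-1/p)}\le4n$. Q.E.D.

**Proof of Theorem 1**

Let $\varepsilon=1/(4J)$. Let $f$ be $\varepsilon$ times the sum of all the bumps in Lemma 1b), taken with independent fair signs. Randomly signed bumps are a standard device in metric embedding (Rao 1999). The function $f$ is $\frac12$-Lipschitz, has mean zero, and satisfies $|f(i)|\le g_i$.

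Define $y$ by (A-1). Given $S$, choose $j\in S$ with the largest $c_j$. For $i\in S$,

$$
c_i+f(i)\le f(j)+c_i+\tfrac12d(i,j)\le f(j)+c_S.
$$

Taking the maximum and then expectations shows that $y$ is admissible.

Fix $k$, and condition on $\tau$ and on the signs of all other levels. The restrictions of $y$ to the $4^k$ supports are then independent, and its other coordinates are fixed. By the law of total covariance, $G(y)$ dominates a block-diagonal matrix with one block for each bump.

Changing the sign of $\phi$ changes $y_i$ with probability $2\varepsilon\phi(i)$. Each block therefore has trace $\frac14\sum_i2\varepsilon m_i\phi(i)\ge\varepsilon h_k^2/2$.

Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $G(y)^{1/2}$. Removing the $\lfloor4^k/2\rfloor$ largest eigenvalues of the block-diagonal matrix leaves at least half of its blocks untouched. By monotonicity of eigenvalues,

$$
\sum_{j>4^k/2}x_j^2\ge4^k\varepsilon h_k^2/4.
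$$

Lemma 2 and Proposition 1 now give $\sqrt\varepsilon\,\Phi/2\le4L^*$, that is, $\Phi\le16\sqrt J\,L^*$. Lemma 1a) and Proposition 2 complete the proof. Q.E.D.

### Part B: Proof of Theorem 2

Write $g$ for the common value of $g_i$. Write $B(z,r)$ for a closed ball in $X$, and $m(z,r)$ for its total variance. Put

$$
H=\lceil\log_2(4N)\rceil,\quad t=\log(\kappa H),\quad\varepsilon=\max\{H^{-1/2},(Ht)^{-1/3}\},\quad\gamma=\frac1{H\varepsilon}\le\frac12.
$$

By Lemma 1a), it suffices to prove $L^*\gtrsim\sqrt\varepsilon\,\Phi/(\log H)^2$.

**Step 1: Replace bumps by balls.** We use the radii $g10^{-j}$ with $j\ge1$. Call $(z,r)$ *regular* if $0<m(z,10r)\le1000\,m(z,r)$. For each radius $r$, choose a maximal family of regular balls whose centers are more than $9r$ apart. Give a chosen ball the weight $w=\sqrt{r\,m(z,r)}$. The total weight $\Psi$ is finite. We claim that $\Phi\lesssim\Psi$.

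Take a bump $\phi$ with $I=\sum_xm_x\phi(x)>0$, and a point $x$ with $m_x\phi(x)>0$. Let $r_0$ be the largest radius not exceeding $\phi(x)/40$. Then $\phi(x)\le400r_0$, and $\phi\ge r_0$ on $B(x,10r_0)$. Hence $m(x,10r_0)\le I/r_0$.

Let $r\le r_0$ be the largest radius for which $(x,r)$ is regular. It exists because $m_x>0$. Regularity fails at all radii in $(r,r_0]$, so $m(x,10r)\le(r/r_0)^3I/r_0$.

Charge $x$ to a chosen ball $(z,r)$ with $d(x,z)\le9r$. Its center lies in the support of $\phi$, and its weight satisfies $w^2\le(r/r_0)^4I$. Thus $\phi(x)\le400\,rI^{1/4}w^{-1/2}$. The points charged to one ball have total variance at most $1000w^2/r$. Summing over $x$ gives

$$
I^{3/4}\lesssim\sum_{\text{chosen }(z,r):\ \phi(z)>0}w^{3/2}.
$$

Apply this to the $4^k$ disjoint bumps of level $k$. After the $\lfloor4^k/2\rfloor$ heaviest balls are removed, the sum of $w^{3/2}$ is still $\gtrsim4^kh_k^{3/2}$. Lemma 2 proves the claim.

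**Step 2: Separate the scales.** Let $K=10^\ell$ be the smallest power of ten with $K\ge C_1H^6$, where $C_1$ is a sufficiently large absolute constant. Keep only the radii whose index $j$ lies in the heaviest residue class modulo $\ell$.

Call $B(z,r)$ the *core* of a ball, $B(z,4r)$ its *support*, and $B(z,4.5r)$ its *reach*. Supports of equal radius are more than $r$ apart. If two distinct kept balls have intersecting reaches, their radii satisfy $r'\le r/K$. Regularity of the larger ball then gives $w'\le\sqrt{1000/K}\,w\le w/2$.

Group the weights into classes $(h/2,h]$, where $h=2^{-i}w_{\max}$ and $i\ge0$. Within a class the reaches are disjoint, so a class has at most $N$ balls. Discard the classes with $i\ge H$, which weigh at most $w_{\max}/2$ in total. The remaining balls have total weight $\gtrsim\Phi/\log H$, and each point lies in at most $H$ of their reaches.

**Step 3: Construct a random function.** Fix smooth functions $\eta$ and $\omega$ on $\mathbb R$ such that:

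- $0\le\eta\le\frac14$ and $|\eta'|\le\frac12$, with $\eta=\frac14$ on $[-1,2]$ and $\eta=0$ outside $[-2,3]$;
- $0\le\omega'\le1$, with $\omega'=1$ on $[-2,3]$ and $\omega'=0$ outside $[-3,4]$.

The *state* is a pair of functions $(f,\lambda)$ on $X$, initially $(0,1)$. Process the balls in order of decreasing radius. For a ball $(z,r)$, independently draw a fair sign $\zeta$ and an *anchor* $a$ from the core, with probability proportional to $m_a$. Put

$$
\beta=\varepsilon r\lambda(z),\qquad u(x)=\frac{f(x)-f(z)}\beta-\Big\lfloor\frac{f(a)-f(z)}\beta\Big\rfloor.
$$

Let $\alpha(x)$ and $\tilde\alpha(x)$ be $3-d(x,z)/r$ and $4-d(x,z)/r$, each truncated to $[0,1]$. Update

$$
f\leftarrow f+\beta\big[\zeta\alpha\,\eta(u)-\gamma\tilde\alpha\,\omega(u)\big],\qquad\lambda\leftarrow\lambda\big[1+\zeta\alpha\,\eta'(u)\big].\tag{B-1}
$$

The $\eta$ term displaces the level sets near the anchor, and the $\omega$ term damps the resulting slopes. Each $\lambda(x)$ is a positive martingale with mean one. An update reads and changes the state only on its support, so the order among equal radii is irrelevant.

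**Step 4: Track a pair of points.** Fix $\delta>0$ and points $x,x'$ with $d(x,x')\le\delta$. Call a ball *coarse* if $r\ge\sqrt K\delta$. Put

$$
\rho=\frac{f(x)-f(x')}{\delta\lambda(x)}.
$$

We claim that, for an absolute constant $C_2$ and as long as only coarse balls have been processed,

$$
|\rho|\le C_2H,\qquad\tfrac12\le\lambda(x)/\lambda(x')\le2.\tag{B-2}
$$

We prove this by induction over the radii, for all $\delta,x,x'$ at once. Just before $(z,r)$ is processed, the state on $B(z,5r)$ has been changed only by radii of at least $Kr$. These are coarse for every distance up to $10r$. The induction hypothesis therefore gives, for all $x_1,x_2\in B(z,5r)$,

$$
\tfrac12\le\frac{\lambda(x_1)}{\lambda(z)}\le2,\qquad|u(x_1)-u(x_2)|\le\frac{2C_2H\,d(x_1,x_2)}{\varepsilon r}.\tag{B-3}
$$

Suppose that $(z,r)$ is coarse and that its support contains $x$ or $x'$. Then both points lie in $B(z,5r)$. Expand $\eta$ and $\omega$ about $u(x)$, using $u(x)-u(x')=\rho\delta\lambda(x)/\beta$. This gives

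$$
\rho_{\rm new}=\Big(1-\frac{\gamma\chi}v\Big)\rho+\frac{\zeta b}v+e,\tag{B-4}
$$

where

$$
v=1+\zeta\alpha(x)\eta'(u(x)),\qquad\chi=\tilde\alpha(x)\omega'(u(x)),\qquad b=\frac{\beta\,(\alpha(x)-\alpha(x'))\,\eta(u(x))}{\delta\lambda(x)},
$$

and

$$
|e|\lesssim\gamma\varepsilon+\frac{C_2^2H^2\delta}{\varepsilon r}.
$$

The first error term comes from $\tilde\alpha(x)-\tilde\alpha(x')$, and the second from the Taylor remainders.

We have $v\in[\frac12,\frac32]$ and $\chi\in[0,1]$, so the coefficient of $\rho$ lies in $[0,1]$. Also $|b|\le\varepsilon/2$, and $b\ne0$ forces $\chi\ge\frac12$. Hence

$$
|b|\le\varepsilon\chi.\tag{B-5}
$$

There are at most $2H$ such balls, and at most one of each radius. Since $\gamma\varepsilon=1/H$,

$$
\sum|e|\lesssim1+C_2^2H^{5/2}/\sqrt K\lesssim1
$$

provided that $C_1\ge C_2^4$. Thus $|\rho|\le4H+O(1)$, which fixes $C_2$.

Each such ball changes $\log(\lambda(x)/\lambda(x'))$ by $O(C_2H\delta/(\varepsilon r))$. These changes sum to less than $\log2$ when $C_1$ is large. This proves (B-2).

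**Step 5: Verify admissibility.** Let $S$ be an available resource with diameter $\delta>0$, and fix $x\in S$. Let $\tilde E$ denote expectation weighted by the value of $\lambda(x)$ after the coarse balls. Under this weighting, given the past and the anchor, the sign $\zeta$ has probability $v/2$. Thus $\zeta/v$ has conditional mean $0$, and $1/v$ has conditional mean $1$.

For $x'\in S$, let $\bar\rho$ solve (B-4) with the same coefficients and with $e=0$. Then $|\rho-\bar\rho|\lesssim1$. By (B-5) and induction, $|\bar\rho|\le\varepsilon/\gamma=H\varepsilon^2$. If $\varepsilon=H^{-1/2}$, this bound equals $1$.

Otherwise $\gamma=t\varepsilon^2$. An increment of $\bar\rho$ has conditional mean $-\gamma\chi\bar\rho$ and absolute value at most $4\varepsilon\chi$. Hoeffding's lemma gives

$$
\tilde E\big[e^{t\bar\rho_{\rm new}}\mid\text{past, anchor}\big]\le e^{t\bar\rho}\exp\big(t^2\varepsilon^2\chi(8-\bar\rho)\big).
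$$

If $\bar\rho\ge8$, the right side is at most $e^{t\bar\rho}$. If $\bar\rho<8$, then $\bar\rho_{\rm new}\le12$. After at most $2H$ steps we therefore have $\tilde Ee^{t\bar\rho}\le3He^{12t}$, and the same bound holds for $-\bar\rho$. By Jensen's inequality,

$$
\tilde E\max_{x'\in S}|\bar\rho|\le12+t^{-1}\log(6\kappa H)\lesssim1.
$$

In both cases, $E\max_{x'\in S}|f(x)-f(x')|\lesssim\delta$ after the coarse balls.

Now consider the remaining balls, and let $\Lambda$ be the value of $\lambda(x)$ after the coarse ones. At most one radius lies in $[\delta,\sqrt K\delta)$. By (B-1) and (B-3), it at most doubles $|f(x)-f(x')|$ and adds $O(\delta\Lambda)$.

A ball of radius $r<\delta$ moves $f(x')$ by $O(r\lambda(x'))$. By (B-2), $\lambda(x')\le2\Lambda(3/2)^n$ after $n$ further radii, while each radius is at most $1/K$ times the previous one. These moves therefore total $O(\delta\Lambda)$. The same geometric sum, taken over all radii, gives $|f|\lesssim g$.

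Since $E\Lambda=1$, there is an absolute constant $C_3$ such that the final function satisfies

$$
|f|\le C_3g,\qquad E\big[\max_Sf-\min_Sf\big]\le C_3\operatorname{diam}S.
$$

Apply (A-1) to $\pm f/C_3$, with an independent fair sign. The resulting $y$ satisfies $Ey_S\le c_1+\frac12\operatorname{diam}S\le c_S$, so it is admissible.

**Step 6: Bound the value.** A ball of radius $r'$ transmits information over a distance of at most $8r'$. All radii below $r$ together transmit it over at most $9r/K$. The sign of a ball therefore affects the final state only within its reach.

Fix a weight class $(h/2,h]$, and condition on everything except the signs of its balls. As in Theorem 1, $G(y)$ dominates a block-diagonal matrix with one block for each ball of the class. The restriction of a block to the core is $\frac14E[VV^\top]$. Here $V$ is the change in $\Sigma^{1/2}y$ on the core when the sign of that ball is flipped.

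Condition on the state just before the ball $(z,r)$ is processed. Split its core into *bands* according to the integer $\lfloor(f(x)-f(z))/\beta\rfloor$. By (B-3), there are $O(H^2)$ bands. Let $p_n$ be the share of the core's variance in band $n$. The anchor falls in that band with probability $p_n$. Suppose that it does.

Within distance $9r/K$ of a core point $x$, we have $\alpha=1$, and $u$ differs from $u(x)$ by at most $1$. This has two consequences.

- If $x$ is in band $n$, flipping the sign shifts $f$ by the constant $\beta/2$ on this neighborhood and leaves $\lambda$ unchanged there. Later updates commute with adding a constant to $f$. The final value $f(x)$ therefore shifts by exactly $\beta/2$, and $y_x$ changes with probability $\beta/(2C_3)$.
- If $x$ is outside bands $n-3,\dots,n+4$, flipping the sign has no effect on $y_x$.

Keep the heaviest residue class of $n$ modulo $8$, and discard bands whose share is below a sufficiently small constant times $H^{-2}$. The kept bands have total share at least $1/16$, and the corresponding vectors $V$ have disjoint supports. It follows that

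$$
\tfrac14E[VV^\top]\succeq E\Big[\lambda(z)\bigoplus_{n\text{ kept}}\Gamma_n\Big],\qquad\operatorname{tr}\Gamma_n\gtrsim\varepsilon h^2p_n^2,\tag{B-6}
$$

where the matrices $\Gamma_n\succeq0$ and the factor $\lambda(z)$ are functions of the conditioned state.

Define

$$
\psi_h(x)=\min\Big\{\frac{H^2x}{\sqrt\varepsilon\,h},\ \sqrt x,\ \sqrt\varepsilon\,h\Big\}.
$$

This function is concave and nondecreasing, and it vanishes at zero. Hence $\operatorname{tr}\psi_h$ is concave and monotone on positive semidefinite matrices, does not increase on passing to a principal submatrix, and satisfies $\operatorname{tr}\psi_h(\Gamma)\ge\psi_h(\operatorname{tr}\Gamma)$.

For kept bands $p_n\gtrsim H^{-2}$, so $\psi_h(\operatorname{tr}\Gamma_n)\gtrsim\sqrt\varepsilon\,hp_n$. Since $E\lambda(z)=1$, Jensen's inequality applies to (B-6). Summing over the balls of the class gives

$$
\operatorname{tr}\psi_h(G(y))\gtrsim\sqrt\varepsilon\sum_{\text{balls of the class}}w.
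$$

Finally, $\sum_h\psi_h(x)\lesssim\sqrt x\log H$. Indeed, only $O(\log H)$ classes satisfy $\sqrt x\le\sqrt\varepsilon\,h\le H^2\sqrt x$, and the others contribute two geometric series. Summing over the classes and using Step 2, we obtain $\operatorname{tr}G(y)^{1/2}\gtrsim\sqrt\varepsilon\,\Phi/(\log H)^2$. Q.E.D.

### Part C: Proof of Theorem 3

**Step 1: Construct the instance.** In this part $J$ is a large integer. Put $K=6J$, $M=KJ$ and $r_k=K^{-k}$.

For $1\le k\le J+1$, tile the torus $\mathbb R^2/\mathbb Z^2$ by squares of side $r_k$, called level-$k$ *blocks*. For $k\le J$, divide each block into $3\times3$ equal level-$k$ *cells*. The corners of the level-$(J+1)$ blocks form the *lattice*.

A lattice point $x$ lies in open cells of levels $1,\dots,j$ and of no other level, for some $j\ge0$. The products are the tuples $(x;\omega_1,\dots,\omega_j)$ with $\omega_i\in\{1,\dots,M\}$. A *labeling* assigns a label in $\{1,\dots,M\}$ to every cell, and thereby maps each lattice point to a product.

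Join two products by an edge of length $r_{J+1}$ if they are the images of adjacent lattice points under some labeling. Let $d$ be the shortest-path metric. Set $c_i=\frac12$ and $c_{ij}=\frac12(1+d(i,j))$, and make larger resources unavailable. Assumption 1 holds. Since $K^{2J}\le N\le K^{2J+2}M^J$, we have $J\gtrsim\log N/\log\log N$.

A level-$k$ *atom*, for $k\le J$, is a product located at the center of a level-$k$ block. It has exactly $k$ labels, so there are $n_k=K^{2k}M^k$ such atoms. Give each the standard deviation $\sigma_k=1/(n_k\sqrt{r_k})$. All other products have variance zero.

A path from one level-$k$ atom to another must leave the open central cell in which it starts. Such atoms are therefore at least $r_k/6$ apart.

**Step 2: Every forest plan has loss $\gtrsim J$.** Extend the forest to a rooted spanning tree of $X$. Give the root a fair sign. Obtain the sign $Y_i$ of each other vertex by multiplying the sign of its parent $j$ by an independent sign with mean $e^{-d(i,j)}$. Then $y=(1+Y)/2$ satisfies the conditions of Proposition 1b). The innovations $Y_i-e^{-d(i,j)}Y_j$ are uncorrelated.

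Fix $k$, and pair up the level-$k$ atoms so that the total length of the connecting tree paths is minimal. These paths are edge-disjoint, because two paths that share an edge could be re-paired at a smaller total length.

For a pair $i,j$, let $a$ and $a'$ be the correlations of $Y_i$ and $Y_j$ with the sign of their lowest common ancestor. Then $a'Y_i-aY_j$ is a linear combination of the innovations on their path. Its variance is

$$
a^2+a'^2-2a^2a'^2\ge(a^2+a'^2)(1-aa')\ge(a^2+a'^2)(1-e^{-r_k/6}).
$$

These combinations are uncorrelated across pairs and involve disjoint coordinates. Hence $G(y)^{1/2}$ has at least $n_k/2$ eigenvalues that are $\gtrsim\sigma_k\sqrt{r_k}=1/n_k$. This holds for every $k$, and $n_k\ge4n_{k-1}$. Therefore $\operatorname{tr}G(y)^{1/2}\gtrsim J$.

**Step 3: Admissible cuts rarely separate siblings.** Fix an admissible $y$, so that $E|y_i-y_j|\le d(i,j)$. A *group* consists of $M$ atoms that differ only in their last label. Write $\bar y_a$ for the average of $y$ over the group of atom $a$. Let $P_k$ be the average of $E(y_a-\bar y_a)^2$ over the level-$k$ atoms. We claim that

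$$
\sum_{k=1}^JP_k/r_k\lesssim J^{2/3}.\tag{C-1}
$$

Draw a uniform labeling independently of $y$. Pull $y$ back to the lattice, and extend it bilinearly on each lattice square to a function $F$ with values in $[0,1]$. Summing over lattice edges gives $E\int|\nabla F|\le2$.

For $0\le k\le J$, let $F_k$ be the conditional expectation of $F$ given $y$ and the labels of levels at most $k$. Let $Z_k$ be the vector field obtained by averaging $\nabla F_k$ over each level-$(k+1)$ block. The quantities

$$
e_k=E\int|Z_k|-E\int|Z_{k-1}|
$$

satisfy $\sum_{k=1}^Je_k\le2$.

Fix a level-$k$ block $Q$. The field $Z_{k-1}$ is constant on $Q$. Let $\nu$ be its direction, or a fixed unit vector if it vanishes. Put

$$
T_Q=\int_Q\big(|Z_k|-\nu\cdot Z_k\big)\ge0.
$$

Conditioning on $y$ and the labels of levels below $k$ shows that $\sum_QE\,T_Q=e_k$.

Let $\varepsilon=J^{-1/3}/15$ and $\delta=\varepsilon r_k$, so that $\delta\ge r_{k+1}$. Choose a smooth probability density $\chi$, supported within distance $\delta$ of the center of $Q$, with $\chi\lesssim\delta^{-2}$ and $|\nabla\chi|\lesssim\delta^{-3}$. Let $v$ be the vector $r_k\nu/3$ rotated by a right angle.

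The translate $\chi(\cdot-v)$ is supported in $Q$ and outside its closed central cell. Hence

$$
b=\int\chi(x-v)F_k(x)\,dx\in[0,1]
$$

does not depend on the label of the central cell. Let $a$ be the atom that the labeling selects at the center of $Q$. Because the mean minimizes squared error, $E(y_a-\bar y_a)^2\le E(y_a-b)^2$.

The field $W(x)=v\int_0^1\chi(x-sv)\,ds$ is supported in $Q$ and perpendicular to $\nu$. Its magnitude is $O(1/\delta)$ and its Lipschitz constant is $O(1/\delta^2)$. The fundamental theorem of calculus gives

$$
y_a-b=\Big(y_a-\int\chi F_k\Big)-\int W\cdot(\nabla F_k-Z_k)-\int W\cdot Z_k.\tag{C-2}
$$

We bound the three terms in turn.

- The first has expected absolute value $O(\delta)$, by admissibility.
- The second is $O\big(r_{k+1}\delta^{-2}\int_Q|\nabla F_k|\big)$, because $\nabla F_k-Z_k$ integrates to zero on each level-$(k+1)$ block.
- For the third, the component of $Z_k$ perpendicular to $\nu$ has squared length at most $2|Z_k|(|Z_k|-\nu\cdot Z_k)$. Moreover, $\int_Q|Z_k|\le T_Q+|\int_Q\nabla F_k|\le T_Q+2r_k$. By Cauchy–Schwarz, the square of this term is $O(\delta^{-2}T_Q(T_Q+r_k))$. The minimum of that square and $1$ is therefore $O(r_kT_Q/\delta^2)$.

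Since $|y_a-b|\le1$, we may truncate each term of (C-2) at $1$ before squaring. This gives

$$
E(y_a-b)^2\lesssim\delta+\frac{r_{k+1}}{\delta^2}E\int_Q|\nabla F|+\frac{r_k}{\delta^2}E\,T_Q.
$$

Averaging over the $r_k^{-2}$ blocks yields

$$
\frac{P_k}{r_k}\lesssim\varepsilon+\frac1{K\varepsilon^2}+\frac{e_k}{\varepsilon^2}.
$$

Summing over $k$ proves (C-1).

**Step 4: The value is $\lesssim J^{5/6}$.** Let $\xi$ be as in Proposition 1a). Then

$$
\operatorname{tr}G(y)^{1/2}=E\sum_a\xi_a(y_a-\bar y_a)+E\sum_a\xi_a\big(\bar y_a-\tfrac12\big).
$$

By Cauchy–Schwarz and (C-1), the first term is at most

$$
\sum_kn_k\sigma_k\sqrt{P_k}=\sum_k\sqrt{P_k/r_k}\lesssim J^{5/6}.
$$

For the second term, arrange the groups in a tree. For $k\ge2$, the parent of a level-$k$ group is the group at the center of the enclosing level-$(k-1)$ block that has the same first $k-2$ labels. Level-1 groups are attached to a root with value $\frac12$.

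Atoms of a group and of its parent are within distance $O(r_{k-1})$, by a path through the boundary of the parent's central cell. The difference of the two group averages thus has second moment $O(r_{k-1})$. This bound also holds for $k=1$, where $r_0=1$.

There are $n_k/M$ groups of level $k$. The subtree of each has total variance

$$
\frac M{n_k}\sum_{j\ge k}n_j\sigma_j^2\lesssim\frac M{n_k^2r_k}.
$$

Telescope $\bar y_a-\frac12$ along this tree and apply Cauchy–Schwarz on each edge. The second term is then

$$
\lesssim\sum_k\frac{n_k}M\sqrt{\frac{Mr_{k-1}}{n_k^2r_k}}=J\sqrt{K/M}=\sqrt J.
$$

Proposition 1c) gives $L^*\lesssim J^{5/6}$. By Step 2, every forest plan has loss $\gtrsim J^{1/6}L^*$. Q.E.D.
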